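\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{notation}{Notation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\frm}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Three Redundant Ranges Make the Gramian Exact: Small-Noise
Localisation of Vehicles along Random Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
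We analyse how accurately a team of vehicles in $\R^d$, $d\ge2$, can be
localised from odometry and a fixed finite schedule of ranges, taken
among the vehicles and to anchors in an arbitrary layout. Poses and
measurement points are random, with a bounded, compactly supported and
almost everywhere continuous density, which is positive and continuous
on a workspace around the anchors. Ranges and odometry carry Gaussian
noise of size $\sigma\to0$. Let $\kappa$ be the largest integer such that
the Constructibility Gramian stays generically nonsingular when any
$\kappa$ measurements are deleted. For $\kappa\ge1$, we prove that the
least probability of a gross error is of order $\sigma^\kappa$, up to a
logarithmic factor, and that the optimal $s$-th moment of the error is
asymptotic to the value predicted by the Gramian if and only if
$s<\kappa$. Thus the Gramian gives the mean square error exactly when
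$\kappa\ge3$. For $\kappa=1$ the noise-free solution is almost surely
unique, yet the best root mean square error is about $\sqrt\sigma$. We
also show that feedback removes this loss in the plane: with two anchors
and unlimited sensing range, $3n+1$ adaptively placed ranges localise $n$
vehicles that start away from the anchors with an error linear in the
noise, whereas $3n$ ranges do not suffice.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A mobile robot with no prior knowledge of its position and heading can
recover both by combining odometry with a few distances to known points,
or to other robots. Two tools are used to assess such a system. A
\emph{global} analysis tells whether exact data are compatible with a
single pose. A \emph{local} analysis, based on the Constructibility
Gramian (CG) or equivalently on the Cram\'er--Rao bound, converts the
noise level into an error level. It is natural to expect that, once the
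solution is unique and the noise is small, the second tool gives the
accuracy that a good estimator achieves.

In this paper we show that this expectation can be wrong by a power of
the noise level. For trajectories that are random, rather than planned
for localisation, we determine exactly when it is right.

\textbf{Related work:} Our starting point is the work of Riz, Palopoli
and Fontanelli~\cite{riz}, see also~\cite{thesis}. They regard the
trajectory of a planar vehicle as a rigid body, and show that $N\ge4$
ranges, at most $N-2$ of them from the same anchor, fix its pose unless
the trajectory is pathological. They observe that every anchor layout has
pathological trajectories, study the rank of the CG, and indicate
multiagent control and the effect of measurement and actuation noise as
open directions. Noise-free counts for two vehicles are discussed
in~\cite{zhou,jiang}. For teams they follow from the theory of body--bar
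frameworks: Tay~\cite{tay} characterised generic rigidity, and Connelly,
Jord\'an and Whiteley~\cite{cjw} proved that generic global rigidity is
equivalent to Hendrickson's condition~\cite{hendrickson} that rigidity
survive the loss of one bar. A symmetric version has recently been
obtained in~\cite{ckst}. These characterisations concern exact
measurements.

With noise, Gramians and Fisher matrices are the usual accuracy
metrics~\cite{krener} and planning objectives~\cite{salaris,leny}, and
the distribution of the Cram\'er--Rao bound over random geometries has
been studied in~\cite{olone}. Noise is also known to cause large ``flip''
errors in sensor networks~\cite{moore}. Error bounds for specific
algorithms are available for random geometric graphs~\cite{javanmard} and
for lateration graphs~\cite{arias}, and coordinated motions for range-only
localisation are proposed in~\cite{cornejo}. We are not aware of earlier
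results that derive from the measurement schedule the optimal rate of
large errors, or the validity of the Gramian prediction.

\textbf{Paper contributions:} We consider any number of vehicles, any
dimension $d\ge2$ and any anchor layout, with Gaussian noise of size
$\sigma$ on ranges and odometry. The trajectories are random in the sense
of Assumptions~\ref{as:density} and~\ref{as:rich}, the second of which is
needed only for the impossibility results. The answer depends on an
integer $\kappa$, the \emph{redundancy} of the schedule.
\begin{enumerate}
\item For $\kappa\ge1$, the least probability of a gross error is of
order $\sigma^\kappa$, up to a logarithmic factor
(Theorem~\ref{thm:gross}).
\item The Gramian gives the leading term of the optimal $s$-th moment of
the error if and only if $s<\kappa$ (Theorem~\ref{thm:main}, our main
result). While one redundant range yields uniqueness, three are needed
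for the Gramian to yield the mean square error.
\item For one planar vehicle we also find the exact logarithmic factor
(Theorem~\ref{thm:single}). In the five constructible settings analysed
in~\cite{riz}, the optimal mean square error has order $\sigma$ or
$\sigma\log(1/\sigma)$, instead of $\sigma^2$.
\item In the plane, with two anchors and unlimited sensing range, a
feedback strategy with $3n+1$ ranges has a worst-case error linear in the
noise, on every compact set of initial poses in which no vehicle starts
on an anchor. No strategy with fewer ranges determines all such poses
(Theorem~\ref{thm:feedback}).
\end{enumerate}
The exponent $\kappa$ plays the role that the diversity order has for
fading channels~\cite{zheng}. The proofs use Rado's theorem~\cite{rado},
a decomposition by scales in the spirit of power
counting~\cite{weinberg}, and the classical two-point and local
asymptotic methods of statistics~\cite{tsybakov,ih}.

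Section~\ref{sec:problem} sets up the model and defines the redundancy.
Section~\ref{sec:global} deals with gross errors and
Section~\ref{sec:local} with the Gramian. Section~\ref{sec:single} treats
a single planar vehicle, Section~\ref{sec:feedback} presents the feedback
strategy, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Problem Formulation}
\label{sec:problem}

Let $n$ vehicles move in $\R^d$, $d\ge2$. As in~\cite{riz}, odometry
gives each trajectory up to a roto-translation. We attach a frame
$\frm{V_i}$ to the final pose of vehicle $i$, so that the unknown final
pose is the map $g_i:p\mapsto R_ip+t_i$ from $\frm{V_i}$ to the world
frame $\frm W$. The state $g=(g_1,\dots,g_n)$ belongs to the group
$\GG=SE(d)^n$, of dimension $M=nd(d+1)/2$. We embed $\GG$ in the
Euclidean space with norm
\[
\|g\|^2=\sum_i\Bigl(|t_i|^2+\tfrac12\|R_i\|_F^2\Bigr),
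\]
and use the induced metric and volume. In the plane, the metric of each
vehicle is $dx^2+dy^2+d\theta^2$. The index $0$ refers to $\frm W$, and
the $0$-th component of every element of $\GG$ is the identity.

A \emph{schedule} is a set $E$ of $N$ measurements. Measurement $e$
involves two distinct indices $i\ge1$ and $j\ge0$, and has the value
\begin{equation}
\label{eq:range}
\rho_e=|g_ip_e-g_jq_e|,
\end{equation}
where $p_e$ is the position in $\frm{V_i}$ of vehicle $i$ at the sampling
instant. In an \emph{anchor measurement}, $j=0$ and $q_e=B$ is a known
fixed anchor, which may be measured many times. In a \emph{mutual
measurement}, $q_e$ is the position of vehicle $j$ in its own frame; the
case $j=0$ describes a moving anchor. The vector $x$ stacks all the $p_e$
and the $q_e$ of the mutual measurements, and $\rho(x,g)\in\R^N$ stacks
the ranges. The positions in $\frm W$ are $u_e=g_ip_e$ and $v_e=g_jq_e$,
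and we write $w=(u_e,v_e)_{e\in E}$.

\begin{assumption}[Random trajectories]
\label{as:density}
The pair $(x,g)$ has a bounded, compactly supported and almost everywhere
continuous density $\pi$.
\end{assumption}

\begin{assumption}[Workspace]
\label{as:rich}
There are $r>0$ and a nonempty open set $\Omega$, containing the anchors,
such that $\pi$ is positive and continuous at every $(x,g)$ for which all
the points $t_i,u_e,v_e$ lie in $\Omega$ and all the ranges lie in
$(0,r)$.
\end{assumption}

\begin{remark}
No independence is assumed, and $r$ may be a sensing radius. If $\Omega$
is a ball, the uniform law on the set in Assumption~\ref{as:rich} meets
both assumptions. Assumption~\ref{as:density} excludes exact relations
among the measurement points, such as a perfectly straight path.
Assumption~\ref{as:rich} excludes priors that already reveal the
approximate pose or prescribe the shape of the path.
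\end{remark}

The available data are the dead-reckoned points and the readings,
\begin{equation}
\label{eq:data}
\tilde x=x+\sigma\Sigma^{1/2}\nu,\qquad z=\rho(x,g)+\sigma\eta .
\end{equation}
Here $\nu$ and $\eta$ are standard Gaussian vectors, independent of each
other and of $(x,g)$. The fixed matrix $\Sigma\succeq0$ models the
correlated errors caused by actuation uncertainty, and $\Sigma=0$
corresponds to exact odometry.

Let $J$ be the Jacobian of $\rho$ with respect to $g$ in an orthonormal
basis, and let $A$ be its Jacobian with respect to $x$. The CG is
\begin{equation}
\label{eq:CG}
G_C=J^\top(I+A\Sigma A^\top)^{-1}J .
\end{equation}
For one planar vehicle and $\Sigma=0$, this is the matrix studied
in~\cite{riz}.

\begin{notation}
The positive constants $c,C$ may change from line to line. They may
depend on the schedule, the anchors, $\pi$, $\Sigma$ and other fixed
parameters, but not on $\sigma\in(0,1/2]$. We write $a\asymp b$ for
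$cb\le a\le Cb$. We fix a compact set $K=\{g:\max_i|t_i|\le R\}$ whose
interior contains all the states in the support of $\pi$.
\end{notation}

\subsection{Redundancy of a schedule}

Any competitor of $g$ can be written as $hg$ with $h\in\GG$. Setting
$k_e=h_i^{-1}h_j$, it changes the squared range $e$ by
\begin{equation}
\label{eq:F}
F_e(w,h)=|u_e-k_ev_e|^2-|u_e-v_e|^2 .
\end{equation}
This function is affine in $u_e$, with gradient $2(v_e-k_ev_e)$. Define
\[
\varphi_e(h)=\begin{cases}
k_eB-B&\text{if $e$ measures the anchor $B$,}\\
k_e-\mathrm{id}&\text{if $e$ is mutual.}
\end{cases}
\]
The subgroup $H_e=\{h:\varphi_e(h)=0\}$ consists of the displacements
that $e$ cannot detect along any trajectory. For $S\subseteq E$ let
$H_S=\bigcap_{e\in S}H_e$, with $H_\emptyset=\GG$.

These groups are easy to list. Link the indices by the mutual
measurements in $S$. The component of the index $0$ is frozen. Every
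other component moves as one rigid body, keeping fixed the anchors that
it measures within $S$. It contributes a factor $SE(d)$ if there are no
such anchors, and a factor $SO(d-a)$ if they span an affine subspace of
dimension $a$. In particular, $H_S$ is connected.

\begin{definition}
\label{def:kappa}
Let $\kappa(S)=|E\setminus S|-\dim H_S$. The \textbf{redundancy} of the
schedule is
\[
\kappa=\min\{\kappa(S):S\subseteq E,\ \dim H_S>0\}.
\]
A set attaining this minimum is \textbf{tight}. We denote by $m$ the
largest number of tight sets in a chain $S_1\subsetneq\dots\subsetneq
S_m$, and we set $\Lambda(t)=\log^{m-1}(2+t)$.
\end{definition}

Taking $S=\emptyset$ gives $N\ge M+\kappa$. To relate $\kappa$ to the CG,
let $\xi=(\xi_i)$ be a tuple of rigid velocity fields, with $\xi_0=0$.
Since $(u-v)\cdot(\xi_i(u)-\xi_i(v))=0$, the derivative of $\rho_e^2/2$
along $\xi$ is the linear form
\[
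\gamma_e(\xi)=(u_e-v_e)\cdot(\xi_i-\xi_j)(v_e),
\]
which we call the \emph{row} of $e$. The Lie algebra $\hh_e$ of $H_e$ is
given by $\xi_i(B)=0$ or by $\xi_i=\xi_j$, according to the type of $e$.

\begin{fact}[Rado~\cite{rado}, Perfect~\cite{perfect}]
\label{fact:rado}
Given finitely many nonempty subsets $V_e$, $e\in T$, of a
finite-dimensional vector space, the largest rank obtained by choosing
one vector from each of them is
\[
\min_{U\subseteq T}\Bigl(|T\setminus U|+
\dim\operatorname{span}\textstyle\bigcup_{e\in U}V_e\Bigr).
\]
\end{fact}

\begin{lemma}
\label{lem:rows}
(i) Let $v_e=B$ if $e$ is an anchor measurement, and let $v_e$ run over a
dense subset of $\R^d$ otherwise. For each $v_e$, let $u_e$ run over a set
containing a hyperplane that misses $v_e$. The common kernel of the
resulting rows is $\hh_e$.

(ii) For an integer $k\ge0$, we have $\kappa\ge k$ if and only if the CG
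is nonsingular for almost all $(x,g)$ after the deletion of any set of at
most $k$ measurements.
\end{lemma}

\begin{proof}
(i) The vectors $u_e-v_e$ span $\R^d$. Hence the common kernel is defined
by $(\xi_i-\xi_j)(v_e)=0$ for all the admissible $v_e$.

(ii) By (i) and Fact~\ref{fact:rado}, the rows in $T\subseteq E$ have
rank $M$ for some $w$, and then for almost all $w$, if and only if
$|T\setminus S|\ge\dim H_S$ for every $S\subseteq T$. If $\kappa\ge k$,
this holds whenever $|E\setminus T|\le k$. If $\kappa<k$ and $S$ is
tight, it fails after deleting $\min\{k,|E\setminus S|\}$ elements of
$E\setminus S$.
\end{proof}

\subsection{Problem Statement}

An estimator is a measurable function $\hat g(\tilde x,z)\in\GG$, which
may depend on $\pi$, $\Sigma$ and $\sigma$. For $\delta,s>0$, the best
achievable performance is described by
\[
P_\delta(\sigma)=\inf_{\hat g}\Pr(\|\hat g-g\|>\delta),\quad
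\Risk_s(\sigma)=\inf_{\hat g}\Ex\|\hat g-g\|^s .
\]
The local analysis predicts a Gaussian error with covariance
$\sigma^2G_C^{-1}$, and hence an $s$-th moment $\sigma^sV_s$, where
\[
V_s=\Ex\,|G_C^{-1/2}\zeta|^s,\qquad V_2=\Ex\tr G_C^{-1}.
\]
Here $\zeta\in\R^M$ is an independent standard Gaussian vector, and
$V_s=\infty$ if $G_C$ is singular with positive probability.

\begin{definition}
The Gramian is \textbf{exact at order} $s$ if $V_s<\infty$ and
$\sigma^{-s}\Risk_s(\sigma)\to V_s$ as $\sigma\to0$.
\end{definition}

Our goal is to find the rates of $P_\delta$ and $\Risk_s$, and the
schedules for which the Gramian is exact. All the upper bounds will be
attained by the \emph{maximum likelihood} (ML) estimator, namely the
component $g'$ of a measurable minimiser of
\begin{equation}
\label{eq:Q}
Q_\sigma(\nu',g')=|\nu'|^2+
\frac{|z-\rho(\tilde x-\sigma\Sigma^{1/2}\nu',g')|^2}{\sigma^2}
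\end{equation}
over all $\nu'$ and all $g'\in K$. It uses $\pi$ only through $K$.

\section{Global constructibility with noisy measurements}
\label{sec:global}

\subsection{Pathological conditions}

Pathological trajectories may have probability zero, but noise makes a
whole neighbourhood of them ambiguous.

\begin{example}
Suppose that a planar vehicle takes three ranges from $B_1$ and two from
$B_2$. If the last two points are aligned with $B_1$, a rotated copy of
the trajectory gives the same readings~\cite[Ex.~1]{riz}. If they are
aligned to within $\sigma$, the two copies cannot be reliably told apart.
This event has probability of order $\sigma$ and causes an error of order
one, so it dominates the mean square error.
\end{example}

The next lemma turns this observation into a bound. We write
$\theta=(x,g)$.

\begin{lemma}
\label{lem:twopoint}
Let $\theta^{(a)}\ne\theta^{(b)}$ be points at which $\pi$ is positive
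and continuous. Let $\Psi$ be a local diffeomorphism that preserves $x$
and sends $\theta^{(a)}$ to $\theta^{(b)}$. There are $\delta_0>0$ and a
neighbourhood $\mathcal N$ of $\theta^{(a)}$ such that
\[
P_{\delta_0}(\sigma)\ge
c\vol\{\theta\in\mathcal N:|\rho(\Psi\theta)-\rho(\theta)|\le\sigma\}.
\]
\end{lemma}

\begin{proof}
Choose $\mathcal N$ and $\delta_0$ so that the states of $\theta$ and
$\Psi\theta$ are more than $2\delta_0$ apart on $\mathcal N$, the density
is bounded below on $\mathcal N\cup\Psi\mathcal N$, and $|\det D\Psi|$ is
bounded below on $\mathcal N$. For a given estimator, let $f(\theta)$ be
the probability of an error greater than $\delta_0$, conditional on
$\theta$. On the set in the statement, the laws of the
data~\eqref{eq:data} under $\theta$ and $\Psi\theta$ are at total
variation distance at most $1/2$. Hence $f(\theta)+f(\Psi\theta)\ge1/2$
there. It remains to integrate over this set and change variables in the
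second term.
\end{proof}

\begin{lemma}
\label{lem:lower}
Under Assumptions~\ref{as:density} and~\ref{as:rich}, there is
$\delta_0>0$ such that $P_{\delta_0}(\sigma)\ge
c\,\sigma^{\max\{\kappa,0\}}$.
\end{lemma}

\begin{proof}
Let $S$ be tight, $H=H_S$ and $T=E\setminus S$, so that
$|T|=\dim H+\kappa$. No $H_e$ with $e\in T$ contains $H$, for otherwise
$\kappa(S\cup\{e\})<\kappa$. As $H$ is connected, we can choose
$h^\star\in H$, different from the identity and arbitrarily close to it,
outside all these groups $H_e$. Let $k_e$ be computed from $h^\star$.

\paragraph*{An indistinguishable pair}
Let $\mathcal W$ be the set of all $w$ such that, for every $e\in T$, we
have $k_ev_e\ne v_e$ and $u_e$ lies on the hyperplane bisecting $v_e$ and
$k_ev_e$. By~\eqref{eq:F}, the positions $w\in\mathcal W$ and
$h^\star w=(h_i^\star u_e,h_j^\star v_e)_e$ give the same ranges. The
fixed points of a nontrivial roto-translation form an empty set or an
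affine subspace of codimension at least two. Therefore $\mathcal W$ is a
connected analytic manifold, and it is a product over the measurements.

Lemma~\ref{lem:rows}(i) applies to the rows at $w$, and also to the rows
at $h^\star w$, as $w$ runs over $\mathcal W$. Restrict them to the Lie
algebra of $H$. In both cases, the possible rows of $U\subseteq T$ span a
space of dimension $\dim H-\dim H_{S\cup U}$, and
\begin{align*}
|T\setminus U|+\dim H-\dim H_{S\cup U}&=\dim H+\kappa(S\cup U)\\
&\ge\min\{|T|,\dim H\}.
\end{align*}
Indeed, $\kappa(S\cup U)$ is at least $\kappa$ if $H_{S\cup U}$ is
nontrivial, and at least $0$ otherwise. By Fact~\ref{fact:rado} there is
$T_0\subseteq T$, with $|T_0|=\min\{|T|,\dim H\}$, whose restricted rows
are independent at some $w\in\mathcal W$. Applied to $T_0$, the same fact
shows that they are also independent at $h^\star w$ for some
$w\in\mathcal W$. By analyticity, both properties hold on a dense subset
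of $\mathcal W$.

Take the free points $v_e$ near a fixed point $o\in\Omega$, and each
$u_e$ near $v_e$. This is possible in $\mathcal W$ if $h^\star$ is close
enough to the identity. Thus, on a nonempty open subset of $\mathcal W$,
all the points of $w$ and $h^\star w$ lie in $\Omega$ and all the ranges
lie in $(0,r)$. Pick $w$ there with both independence properties. Let
$g^{(a)}$ have all its translations equal to $o$, let
$g^{(b)}=h^\star g^{(a)}$, and let $x^\star$ collect the coordinates of
$w$ in the frames $g^{(a)}$. Then $\pi$ is positive and continuous at
$\theta^{(a)}=(x^\star,g^{(a)})$ and $\theta^{(b)}=(x^\star,g^{(b)})$.

\paragraph*{Nearby pairs}
Consider the map
\[
\Theta(x,g)=\bigl(x,\ Hg,\ (\rho_e(x,g))_{e\in T_0}\bigr),
\]
whose second component lies in the manifold of cosets of $H$. It is a
submersion at $\theta^{(a)}$ and $\theta^{(b)}$, where it takes the same
value. The normal form of submersions gives a local diffeomorphism $\Psi$
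with $\Psi\theta^{(a)}=\theta^{(b)}$ and $\Theta\circ\Psi=\Theta$. The
ranges in $S$ depend only on $(x,Hg)$, so $\Psi$ preserves all the ranges
in $S\cup T_0$. If $\kappa\le0$, then $T_0=T$ and
Lemma~\ref{lem:twopoint} concludes the proof.

If $\kappa\ge1$, then $\Theta$ is a local diffeomorphism, and the state
of $\Psi\theta$ does not depend on the $\kappa$ points $p_e$ with
$e\in T\setminus T_0$. For such $e$, the function
$\rho_e(\Psi\theta)^2-\rho_e(\theta)^2$ vanishes at $\theta^{(a)}$, has a
nonzero gradient in $p_e$ by~\eqref{eq:F}, and does not depend on the
other $\kappa-1$ points. These functions form a submersion, and the
ranges are positive at $\theta^{(a)}$. Hence the volume in
Lemma~\ref{lem:twopoint} is at least $c\sigma^\kappa$.
\end{proof}

\subsection{Conditions for constructibility}

We now show that no other mechanism is more likely, up to a logarithm. A
competitor may displace different groups of vehicles by amounts of very
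different sizes, so all the scales must be controlled together. In this
subsection, Assumption~\ref{as:density} holds and $\kappa\ge1$. In
particular, $H_E$ is trivial. We write $|h|=\|h-\mathrm{id}\|$, and the
constants in the next three lemmas do not depend on $\eps$ and $\delta$.

\begin{lemma}
\label{lem:integral}
Fix $0<c_1<C_1$ and let $Y_\delta=\{h:c_1\delta\le|h|\le C_1\delta\}$.
For $0<\eps\le\delta\le\diam K$,
\[
\int_{Y_\delta}\prod_{e\in E}
\min\Bigl\{1,\frac{\eps}{|\varphi_e(h)|}\Bigr\}\,dh
\le C\eps^M\Bigl(\frac\eps\delta\Bigr)^{\kappa}
\Lambda\Bigl(\frac\delta\eps\Bigr).
\]
\end{lemma}

\begin{proof}
Cover $Y_\delta$ by cells, each specified by an ordering $e_1,\dots,e_N$
of $E$ and by integers $0=l_0\le l_1\le\dots\le l_N$ through
\[
2^{l_k}\eps\le\max\{\eps,|\varphi_{e_k}(h)|\}<2^{l_k+1}\eps,
\quad k=1,\dots,N.
\]
Fix the ordering. Let $S_k=\{e_1,\dots,e_k\}$ and $D_k=\dim H_{S_k}$, so
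that $D_0=M$ and $D_N=0$.

In homogeneous matrices, the derivative of $k_e$ along $\exp(t\xi)h$ at
$t=0$ is $h_i^{-1}(\xi_j-\xi_i)h_j$. Hence, at \emph{every} $h$, the
derivative of $\varphi_e$ vanishes exactly when $\xi\in\hh_e$, and
$(\varphi_e)_{e\in S_k}$ has rank $M-D_k$. Near any point we can
therefore select $D_{k-1}-D_k$ scalar components of each $\varphi_{e_k}$
that together form a chart. Finitely many such charts, with Jacobians
bounded below, cover $\{|h|\le C_1\diam K\}$. A cell thus has volume at
most $C\prod_k(2^{l_k}\eps)^{D_{k-1}-D_k}$, while the integrand on it is
at most $\prod_k2^{-l_k}$.

Now $D_{k-1}-D_k-1=\kappa(S_k)-\kappa(S_{k-1})$ and $\kappa(S_N)=0$.
Summing by parts, with $j_k=l_{k+1}-l_k\ge0$, the contribution of the
cell is at most
\begin{equation}
\label{eq:cell}
C\eps^M\prod_{k=0}^{N-1}2^{-\kappa(S_k)j_k}.
\end{equation}
Let $k_\star$ be the first index with $D_{k_\star}=0$. The map
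$(\varphi_e)_{e\in S_{k_\star}}$ vanishes only at the identity, where it
is an immersion, so its norm is at least $c|h|$ on bounded sets. Also,
$|\varphi_e(h)|\le C|h|$ for all $e$. For a nonempty cell it follows that
$l_k=\log_2(\delta/\eps)+O(1)$ for $k\ge k_\star$. So the increments
$j_k$ with $k\ge k_\star$ are bounded, the others have sum
$\log_2(\delta/\eps)+O(1)$, and~\eqref{eq:cell} is at most
\[
C\eps^M(\eps/\delta)^\kappa\prod_{k<k_\star}2^{-(\kappa(S_k)-\kappa)j_k}.
\]
The coefficients $\kappa(S_k)-\kappa$ are nonnegative integers, and at
most $m$ of them vanish. Once the increments with a positive coefficient
are given, those with a zero coefficient have a prescribed sum up to
$O(1)$, which leaves at most $C\Lambda(\delta/\eps)$ choices. The sum over
the former is a product of convergent geometric series.
\end{proof}

\begin{lemma}
\label{lem:tail}
For $0<\eps\le\delta\le\diam K$, the probability that some $g'\in K$
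satisfies $\delta<\|g'-g\|\le2\delta$ and
$|\rho(x,g')-\rho(x,g)|\le\eps$ is at most
\begin{equation}
\label{eq:tail}
C\Bigl(\frac\eps\delta\Bigr)^{\kappa}
\Bigl(\delta+\frac\eps\delta\Bigr)\Lambda\Bigl(\frac\delta\eps\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\eps/\delta$ is below a small constant, since
otherwise the bound is trivial. On the event in question, $h=g'g^{-1}$
satisfies $|h|\asymp\delta$ and $|F(w,h)|\le C\eps$, where $F=(F_e)_e$.
For suitable constants $c_1$ and $C_1$, consider the random set
\[
U(w)=\{h\in Y_\delta:|F(w,h)|\le C_1\eps\}.
\]

\paragraph*{Its expected volume is small}
For fixed $g$, the map $x\mapsto w$ is an isometry. Hence the law of $w$
is at most $C$ times the law under which its free points are independent
and uniform in a large ball. Under the latter law, \eqref{eq:F} gives
\[
\Pr(|F_e|\le C_1\eps\mid v_e)\le C\eps/|k_ev_e-v_e| .
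\]
For an anchor measurement this is $C\eps/|\varphi_e(h)|$. For a mutual
measurement, write $k_ev-v=(R-I)v+t$, and let $a$ be the operator norm of
$R-I$. If $|t|$ exceeds $2a\max|v|$, the maximum being taken over the
ball, then $|k_ev-v|\ge|t|/2\ge c|\varphi_e(h)|$. Otherwise
$a\ge c|\varphi_e(h)|$. In this case, project on an invariant plane on
which $R\in SO(d)$ turns by its largest angle. This gives
$|k_ev-v|\ge a|v^\perp-v_\star|$, where $v^\perp$ is the projection of $v$
and $v_\star$ is a point of that plane. The mean of
$1/|v^\perp-v_\star|$ is bounded uniformly in $v_\star$. In all cases,
$\Pr(|F_e|\le C_1\eps)\le C\eps/|\varphi_e(h)|$. Independence, Fubini's
theorem and Lemma~\ref{lem:integral} now yield
\begin{equation}
\label{eq:meanvol}
\Ex\vol U(w)\le C\eps^M(\eps/\delta)^\kappa\Lambda(\delta/\eps).
\end{equation}

\paragraph*{On the event, its volume is large}
We claim that
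\begin{equation}
\label{eq:minvol}
\vol U(w)\ge c\,\eps^M/(\delta+\eps/\delta).
\end{equation}
If $\delta$ exceeds a fixed small constant, it is enough that $U(w)$
contains the ball of radius $\eps$ about $h$. Otherwise write
$h=\exp\xi$, with $|\xi|\asymp\delta$, and let $f=F(w,\exp(\cdot))$. The
first two derivatives of $f$ are uniformly bounded, and $f(0)=0$. A Taylor
expansion at $\xi$ gives $|Df(\xi)\xi|\le C(\eps+\delta^2)$. A second
expansion gives
\[
|f((1+\tau)\xi)|\le C\eps\quad\text{for }
0\le\tau\le\eps/(\eps+\delta^2).
\]
These points form a segment of length $\asymp\eps/(\delta+\eps/\delta)$.
The exponential of its $\eps$-neighbourhood lies in $U(w)$, which
proves~\eqref{eq:minvol}.

Markov's inequality, with~\eqref{eq:meanvol} and~\eqref{eq:minvol},
gives~\eqref{eq:tail}.
\end{proof}

Define the \emph{ambiguity radius}
\[
\Delta(\eps)=\max\{\|g'-g\|:g'\in K,\ |\rho(x,g')-\rho(x,g)|\le\eps\}.
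\]

\begin{lemma}
\label{lem:moments}
Almost surely, $\Delta(0)=0$ and $J$ has rank $M$. Moreover, $V_s<\infty$
for $s<\kappa+1$ and, for all $\eps>0$,
\[
\Ex\Delta(\eps)^s\le C\eps^s\ \ (s<\kappa),\qquad
\Ex\Delta(\eps)^\kappa\le C\eps^\kappa\Lambda(1/\eps).
\]
\end{lemma}

\begin{proof}
Letting $\eps\to0$ in~\eqref{eq:tail}, for each dyadic fraction $\delta$
of $\diam K$, gives $\Delta(0)=0$ almost surely. If the least singular
value of $J$ is below $t/2$, with $t\le1$, then the event of
Lemma~\ref{lem:tail} occurs with $\eps=t\delta$ for all small $\delta$.
By Fatou's lemma, this has probability at most
$Ct^{\kappa+1}\Lambda(1/t)$. Since $A$ is bounded,
$G_C\succeq cJ^\top J$, and the claims on $J$ and $V_s$ follow. Finally,
summing over the scales $\delta=2^k\eps\le\diam K$, $k\ge0$,
\[
\Ex\Delta(\eps)^s\le\eps^s+C\eps^s\sum_k2^{k(s-\kappa)}
(2^k\eps+2^{-k})\Lambda(2^k).
\]
The sum is bounded if $s<\kappa$, and is at most $C\Lambda(1/\eps)$ if
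$s=\kappa$.
\end{proof}

We now apply this to the ML estimator. Let $Z^2=|\nu|^2+|\eta|^2$. Since
$\rho$ is Lipschitz in $x$, uniformly in $g$, the triangle inequality
gives
\begin{equation}
\label{eq:basic}
|\rho(x,g')-\rho(x,g)|\le C\sigma\bigl(Z+Q_\sigma(\nu',g')^{1/2}\bigr)
\end{equation}
for all $(\nu',g')$. As $Q_\sigma(\nu,g)=Z^2$, we obtain
$\|\hat g_{\rm ML}-g\|\le\Delta(C\sigma Z)$. The variable $Z$ is
independent of $(x,g)$, and $\Lambda(ab)\le C\Lambda(a)\Lambda(b)$.
Lemma~\ref{lem:moments} and the boundedness of $K$ then yield
\begin{equation}
\label{eq:MLmoments}
\Ex\|\hat g_{\rm ML}-g\|^s\le
\begin{cases}
C\sigma^s,&s<\kappa,\\
C\sigma^\kappa\Lambda(1/\sigma),&s\ge\kappa.
\end{cases}
\end{equation}
Markov's inequality and Lemma~\ref{lem:lower} give the first result.

\begin{theorem}
\label{thm:gross}
Under Assumption~\ref{as:density}, if $\kappa\ge1$, then for every fixed
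$\delta>0$
\[
P_\delta(\sigma)\le C\sigma^\kappa\log^{m-1}(1/\sigma),
\]
and the ML estimator achieves this bound. Under
Assumptions~\ref{as:density} and~\ref{as:rich}, for any $\kappa$ and every
sufficiently small $\delta>0$,
\[
P_\delta(\sigma)\ge c\,\sigma^{\max\{\kappa,0\}}.
\]
\end{theorem}

\begin{remark}
Lemmas~\ref{lem:tail} and~\ref{lem:moments} do not involve the noise law.
If the range and odometry errors are arbitrary but bounded by $\eps$,
every state in $K$ that is compatible with the data lies within
$\Delta(C\eps)$ of the true one.
\end{remark}

\section{Local Constructibility}
\label{sec:local}

We now compare the optimal error with the Gramian prediction. The first
step is a standard local asymptotic argument~\cite{ih}, which we spell
out for the present model.

\begin{lemma}
\label{lem:local}
Let Assumption~\ref{as:density} hold and $\kappa\ge1$. As $\sigma\to0$,
the variable $\|\hat g_{\rm ML}-g\|/\sigma$ converges almost surely to a
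variable distributed as $|G_C^{-1/2}\zeta|$. Moreover, for
$\ell(a)=\min\{\|a\|,\beta\}^s$ with any $\beta,s>0$,
\begin{equation}
\label{eq:LAM}
\liminf_{\sigma\to0}\ \inf_{\hat g}\
\Ex\,\ell\Bigl(\frac{\hat g-g}\sigma\Bigr)\ge
\Ex\,\ell(G_C^{-1/2}\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Fix $(x,g,\nu,\eta)$ such that $\pi$ is positive and continuous at
$(x,g)$, no range vanishes, $J$ has rank $M$ and $\Delta(0)=0$. By
Lemma~\ref{lem:moments}, this excludes only a null set. In this proof the
constants may depend on the chosen point. By compactness,
$\|g'-g\|\le C|\rho(x,g')-\rho(x,g)|$ on $K$, so~\eqref{eq:basic} implies
\begin{equation}
\label{eq:coercive}
Q_\sigma(\nu',g')\ge c\bigl(|\nu'|^2+\|g'-g\|^2/\sigma^2\bigr)-C .
\end{equation}
Let $\sigma a$ be the normal coordinates of $g'$ at $g$. Locally uniformly
in $(\nu',a)$, the function $Q_\sigma$ converges to
\[
Q_0=|\nu'|^2+|b+A\Sigma^{1/2}\nu'-Ja|^2,\qquad
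b=\eta-A\Sigma^{1/2}\nu .
\]
The minimum of $Q_0$ over $\nu'$ is
$(b-Ja)^\top(I+A\Sigma A^\top)^{-1}(b-Ja)$, which has the unique minimiser
\[
a_\star=G_C^{-1}J^\top(I+A\Sigma A^\top)^{-1}b .
\]
By~\eqref{eq:coercive}, the rescaled minimisers of $Q_\sigma$ are bounded,
and hence $(\hat g_{\rm ML}-g)/\sigma\to a_\star$. Given $(x,g)$, the
vector $b$ has covariance $I+A\Sigma A^\top$, so $a_\star$ is a centred
Gaussian vector with covariance $G_C^{-1}$. This proves the first claim.

The posterior density of $(\nu',g')$ given the data is proportional to
$\pi(\tilde x-\sigma\Sigma^{1/2}\nu',g')\,e^{-Q_\sigma/2}$. The first
factor is bounded, and it tends to $\pi(x,g)>0$ for fixed $(\nu',a)$.
By~\eqref{eq:coercive} and dominated convergence, the posterior law of
$(g'-g)/\sigma$ converges weakly to the Gaussian law on the tangent space
with mean $a_\star$ and covariance $G_C^{-1}$. The translates of $\ell$
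are uniformly bounded and equicontinuous, so their posterior means
converge uniformly. By Anderson's lemma~\cite{anderson}, the Gaussian mean
of a nondecreasing function of $\|a-a'\|$ is least when $a'$ is the centre
of the law. Thus the least posterior loss, over all estimates in the
ambient space, tends to $\Ex_\zeta\,\ell(G_C^{-1/2}\zeta)$. Fatou's lemma
gives~\eqref{eq:LAM}.
\end{proof}

Combining the global and the local analysis, we obtain the main result.

\begin{theorem}
\label{thm:main}
Consider any schedule, anchor layout and dimension $d\ge2$, with the
data~\eqref{eq:data}. Let Assumption~\ref{as:density} hold and let $s>0$.
\begin{enumerate}
\item If $s<\kappa$, the Gramian is exact at order $s$, and
$\sigma^{-s}\Ex\|\hat g_{\rm ML}-g\|^s\to V_s$.
\end{enumerate}
If Assumption~\ref{as:rich} also holds, then:
\begin{enumerate}
\setcounter{enumi}{1}
\item If $s\ge\kappa\ge1$,
\[
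c\,\sigma^\kappa\le\Risk_s(\sigma)\le
C\sigma^\kappa\log^{m-1}(1/\sigma).
\]
\item If $\kappa\ge1$, then $V_\kappa<\infty$ and
$\liminf_{\sigma\to0}\sigma^{-\kappa}\Risk_\kappa(\sigma)>V_\kappa$.
\item If $\kappa\le0$, then $\Risk_s(\sigma)\ge c$.
\end{enumerate}
Hence, under both assumptions, the Gramian is exact at order $s$ if and
only if $s<\kappa$. In particular, it is exact for the mean square error
if and only if it remains generically nonsingular after any three
measurements are deleted.
\end{theorem}

\begin{proof}
(1) By~\eqref{eq:MLmoments} with an exponent in $(s,\kappa)$, the
variables $\sigma^{-s}\|\hat g_{\rm ML}-g\|^s$ are uniformly integrable.
By Lemma~\ref{lem:local}, their means tend to $V_s<\infty$. Letting
$\beta\to\infty$ in~\eqref{eq:LAM} shows that no estimator does better.

(2) and (4) follow from~\eqref{eq:MLmoments}, from
$\Risk_s\ge\delta_0^sP_{\delta_0}$ and from Lemma~\ref{lem:lower}.

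(3) The finiteness of $V_\kappa$ is part of Lemma~\ref{lem:moments}. For
$y\ge0$ and $\beta\sigma\le\delta_0$,
\[
y^\kappa\ge\min\{y,\beta\sigma\}^\kappa+
\bigl(\delta_0^\kappa-(\beta\sigma)^\kappa\bigr)\mathbf 1_{y>\delta_0}.
\]
Take $y=\|\hat g-g\|$ and use~\eqref{eq:LAM} and Lemma~\ref{lem:lower}.
Letting $\sigma\to0$ and then $\beta\to\infty$ gives
$\liminf\sigma^{-\kappa}\Risk_\kappa\ge V_\kappa+c\,\delta_0^\kappa$.

The last statement follows from Lemma~\ref{lem:rows}(ii).
\end{proof}

\begin{remark}
By Lemma~\ref{lem:local}, the Gramian describes the \emph{typical} error
as soon as $\kappa\ge1$. Theorem~\ref{thm:main} tells when it also
describes the \emph{average} error, and shows that no choice of estimator
can close the gap. For example, a vehicle in $\R^3$ ranging to a moving
anchor has $\kappa=N-6$. Seven ranges give uniqueness~\cite{jiang}, but
nine are needed for the Gramian to give the mean square error.
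\end{remark}

\section{Constructibility of a single planar vehicle}
\label{sec:single}

Let $n=1$ and $d=2$, with anchor measurements only. Following~\cite{riz},
the setting $N_1+N_2+\cdots$ has $N_k$ measurements from the anchor $B_k$.
The anchors are distinct and $N_1\ge N_2\ge\cdots$. The group $H_S$ has
dimension $3$ if $S$ is empty, $1$ if $S$ involves one anchor, and $0$
otherwise. Therefore
\begin{equation}
\label{eq:kappa2}
\kappa=N-\max\{3,N_1+1\},
\end{equation}
with $m=2$ if $N_1=2$ and $m=1$ otherwise. The inequality $\kappa\ge1$ is
the counting condition of~\cite[Thm.~3]{riz}. Here the upper bounds of
the previous sections are sharp.

\begin{theorem}
\label{thm:single}
In this setting, let Assumptions~\ref{as:density} and~\ref{as:rich} hold
and let $\kappa\ge1$. For every sufficiently small $\delta>0$ and every
$s\ge\kappa$,
\[
P_\delta(\sigma)\asymp\Risk_s(\sigma)\asymp
\begin{cases}
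\sigma^\kappa\log(1/\sigma),&N_1=2,\\
\sigma^\kappa,&N_1\ne2.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:gross} and~\ref{thm:main}, we only need the lower
bound on $P_\delta$ for $N_1=2$, where $\kappa=N-3$. Let the measurements
$1$ and $2$ be those of $B_1$, and let $h^\star$ be a small nontrivial
rotation about $B_1$.

For $e\ge3$, the bisector of $v_e$ and $k_ev_e$ passes through $B_1$.
Choose $u_e\ne B_1$ on it, near $v_e$. The line through $u_e$ and $v_e$
misses $B_1$, and so does the line through $h^\star u_e$ and $v_e$. By
moving $u_4$, we make the lines of the measurements $3$ and $4$ distinct,
both before and after the rotation. Three planar rows are dependent
exactly when their lines are concurrent or parallel. So we can choose
$u_1\ne B_1$ near $B_1$, avoiding two directions, such that the rows
$1,3,4$ are independent both at $w$ and at $h^\star w$. Finally, take
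$u_2\ne B_1$ near $B_1$ on the line through $B_1$ and $u_1$.

Define $\theta^{(a)}$ and $\theta^{(b)}$ as in Lemma~\ref{lem:lower}. The
map $(x,\rho_1,\rho_3,\rho_4)$ is a local diffeomorphism at both points
and takes the same value there. It determines a local diffeomorphism
$\Psi(x,g)=(x,g')$ that preserves it, where $g'$ depends only on
$\omega=(g,p_1,p_3,p_4)$. The points $b=g^{-1}B_1$ and $b'=g'^{-1}B_1$
are equidistant from $p_1$, and they coincide at $\theta^{(a)}$. Hence
$b'-b=t\tau$, where $\tau(\omega)$ is a smooth unit normal to
$(b+b')/2-p_1$ and $t(\omega)$ is a smooth scalar. It follows that
\[
\rho_2(\Psi\theta)^2-\rho_2(\theta)^2=-2t\,(p_2-p_1)\cdot\tau ,
\]
and both factors vanish at $\theta^{(a)}$.

For $\omega$ close enough to its value at $\theta^{(a)}$, the nearby
points $p_2$ that make this difference at most $c\sigma$ in modulus have
area at least $c\min\{1,\sigma/|t|\}$. For each $e\ge5$, the corresponding
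set of points $p_e$ has area at least $c\sigma$, by~\eqref{eq:F}.

By the implicit function theorem, a unique rotation about $B_1$ close to
$h^\star$ preserves $\rho_3$, and it depends smoothly on $(g,p_3)$. It
also preserves $\rho_4$ when $u_4$ lies on the associated bisector, and
then $t=0$. So $t$ vanishes on a smooth hypersurface through the base
point, and $\vol\{\omega:|t|\le\lambda\}\ge c\lambda$ for $\lambda\le1$.
Lemma~\ref{lem:twopoint} now gives
\[
P_\delta\ge c\,\sigma^{N-4}\!\int\!\min\Bigl\{1,\frac\sigma{|t|}\Bigr\}
d\omega\ge c\,\sigma^{N-4}\!\int_\sigma^1\frac{\sigma}{\lambda^2}\,
\lambda\,d\lambda ,
\]
which equals $c\,\sigma^\kappa\log(1/\sigma)$.
\end{proof}

Table~\ref{tab:summary} lists some consequences. With only two anchors,
\eqref{eq:kappa2} shows that the Gramian is exact for the mean square
error if and only if each anchor is measured at least four times.

\begin{table}[t]
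\centering
\caption{Orders of the optimal errors of one planar vehicle under
Assumptions~\ref{as:density} and~\ref{as:rich}, with
$L=\log(1/\sigma)$. The last column tells whether the Gramian is exact at
order $2$.}
\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
Setting&$\kappa$&$P_\delta$&$\Risk_2$&Exact\\
\midrule
$1{+}1{+}1$, $2{+}1$, $3{+}1$&$0$&$1$&$1$&no\\
$2{+}2$, $2{+}1{+}1$&$1$&$\sigma L$&$\sigma L$&no\\
$1{+}1{+}1{+}1$, $3{+}2$, $3{+}1{+}1$&$1$&$\sigma$&$\sigma$&no\\
$2{+}2{+}1$&$2$&$\sigma^2L$&$\sigma^2L$&no\\
$3{+}3$, $3{+}2{+}1$&$2$&$\sigma^2$&$\sigma^2$&no\\
$2{+}2{+}2$&$3$&$\sigma^3L$&$\sigma^2$&yes\\
$4{+}4$&$3$&$\sigma^3$&$\sigma^2$&yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Constructibility with feedback}
\label{sec:feedback}

A planar team with $3n+1$ ranges has $\kappa\le1$. Along random
trajectories, its root mean square error is therefore at least
$c\sqrt\sigma$. For one vehicle, it is suggested in~\cite{riz} to plan the
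last manoeuvre so as to avoid the ambiguous positions. We develop this
idea for a team, in which a single extra measurement has to resolve the
ambiguities of all the vehicles.

Let $d=2$, and let $B_1\ne B_2$ be the only anchors. In this section
$\frm{V_j}$ is attached to the \emph{initial} pose of vehicle $j$, and no
prior is assumed. Each vehicle can drive to any point of its own frame,
and ranges are available at any distance. A \emph{strategy} selects each
measurement, with its points, as a function of the previous readings. Let
$\mathcal U\subset\GG$ be the set of states in which no vehicle starts on
an anchor.

The strategy below uses each parked vehicle as a beacon for the next one.
We identify the plane with $\mathbb C$, and set $O_0=B_2$,
$L_0=|B_1-B_2|$ and $\mathcal L_0=\{L_0\}$.
\begin{enumerate}
\item Each vehicle $j$ measures $B_1$ from its starting point and reads
$y_j$. Let $Y=L_0+\sum_jy_j$.
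\item For $j=1,\dots,n$, vehicle $j$ measures the beacon $O_{j-1}$ from
the two points $6Y\pm\mathrm iY$ of its frame. Let $\hat q_j$ be a point
of the disc $|q|\le5Y$ that best fits these two readings. Let
$\mathcal A_j$ be the set of the angles
\[
\arg\hat q_j\pm\arccos
\frac{y_j^2+|\hat q_j|^2-L^2}{2y_j|\hat q_j|},\quad L\in\mathcal L_{j-1},
\]
with the fraction clipped to $[-1,1]$. Choose $\beta_j$ such that
\begin{equation}
\label{eq:margin}
\Bigl|\sin\Bigl(\beta_j-\frac{\alpha+\alpha'}2\Bigr)\Bigr|\ge4^{-j}
\quad\forall\alpha,\alpha'\in\mathcal A_j .
\end{equation}
The vehicle parks at $p_j=3Ye^{\mathrm i\beta_j}$ and becomes the beacon
$O_j=g_jp_j$. Let
$\mathcal L_j=\{|y_je^{\mathrm i\alpha}-p_j|:\alpha\in\mathcal A_j\}$.
\item Vehicle $n$ measures $B_1$ from $p_n$.
\end{enumerate}
Since $|\mathcal A_j|\le2^j$, there are at most $4^j$ half-sums modulo
$\pi$, and the midpoint of the largest gap between them
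satisfies~\eqref{eq:margin}. If the readings make a step undefined, the
strategy continues arbitrarily.

\begin{theorem}
\label{thm:feedback}
This strategy uses $3n+1$ ranges. For every compact
$\mathcal K\subset\mathcal U$ there are $C,\eps_0>0$ with the following
property. If $g\in\mathcal K$ and every reading has an error of at most
$\eps\le\eps_0$, then every $g'\in\mathcal K$ that fits the readings
within $\eps$ satisfies $\|g'-g\|\le C\eps$, and the executed measurements
satisfy $J^\top J\succeq C^{-2}I$ at $g$.

Conversely, no strategy with at most $3n$ ranges determines every
$g\in\mathcal U$, even from exact readings.
\end{theorem}

\begin{proof}
Enlarge $\mathcal K$ to a compact neighbourhood of itself in
$\mathcal U$. Fix a record of readings, and hence the measurement points.
For any state $g\in\mathcal K$ that fits the record within a small
$\eps_1$, put $b_j=g_j^{-1}B_1$, $q_j=g_j^{-1}O_{j-1}$ and
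$L_j=|O_j-B_1|$. Then
\begin{equation}
\label{eq:relay}
|b_j-q_j|=L_{j-1},\qquad|b_j-p_j|=L_j .
\end{equation}
We have $c\le|b_j|\le Y\le C$, and so $2Y\le L_j\le4Y$ for $j\ge1$. It
follows that $c\le|q_j|\le5Y$, where for $j=1$ we use that the first
vehicle does not start on $B_2$. On the disc $|q|\le5Y$, the two distances
from $6Y\pm\mathrm iY$ form a bi-Lipschitz map. Thus
$|\hat q_j-q_j|\le C\eps_1$. The law of cosines, the uniform continuity of
$\arccos$ and induction on $j$ show that $\arg b_j$ is within $o(1)$ of
$\mathcal A_j$, and $L_j$ within $o(1)$ of $\mathcal L_j$, uniformly as
$\eps_1\to0$.

Let $g$ and $g'$ be two such states, and let $\mu$ be the distance between
their range vectors. For small $\eps_1$, inequality~\eqref{eq:margin}
holds with $4^{-j}/2$ for $\alpha=\arg b_j$ and $\alpha'=\arg b_j'$. For
two points $b=ye^{\mathrm i\alpha}$ and $b'=ye^{\mathrm i\alpha'}$,
\[
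\bigl||b-p_j|^2-|b'-p_j|^2\bigr|=
6Y\Bigl|\sin\Bigl(\beta_j-\frac{\alpha+\alpha'}2\Bigr)\Bigr|\,|b-b'| .
\]
As $|b_j|$ and $|b_j'|$ differ by at most $\mu$, we obtain
\[
|b_j-b_j'|\le C(|L_j-L_j'|+\mu).
\]
Moreover $|q_j-q_j'|\le C\mu$, so~\eqref{eq:relay} gives
\[
|L_{j-1}-L_{j-1}'|\le|b_j-b_j'|+C\mu .
\]
The last measurement gives $|L_n-L_n'|\le\mu$. By backward induction,
$|b_j-b_j'|\le C\mu$ for all $j$. Now $g_j$ sends $b_j$ and $q_j$, which
are at least $c$ apart, to $B_1$ and $O_{j-1}$. By forward induction,
$\|g-g'\|\le C\mu$. With $\eps_0=\eps_1/2$ this proves the error bound,
and letting $g'\to g$ proves the bound on $J$.

For the converse, consider a strategy with exactly $3n$ ranges, adding
unused ones if necessary. We construct closed connected analytic
submanifolds $\GG=X_0\supseteq X_1\supseteq\cdots$ that meet $\mathcal U$,
with $\dim X_k\ge3n-k$, on which the first $k$ readings are constant. The
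$k$-th measurement is the same throughout $X_{k-1}$. If its squared range
is constant there, let $X_k=X_{k-1}$. Otherwise, by analyticity and Sard's
theorem, it takes a regular value on $X_{k-1}\cap\mathcal U$, and we let
$X_k$ be a component of this level set that meets $\mathcal U$.

If the strategy determines every state of $\mathcal U$, its last range is
injective on $X\cap\mathcal U$, where $X=X_{3n-1}$. Hence $\dim X=1$. The
first $3n-1$ measurements must connect every vehicle to an anchor, since
otherwise $X$ would be invariant under the common rigid motions of a group
of vehicles and would have dimension at least $3$. Therefore $X$ is
compact, i.e., a circle, and $X\setminus\mathcal U$ is finite by
analyticity. A continuous real function on a circle cannot be injective
outside a finite set, which is a contradiction.
\end{proof}

\begin{remark}
Missing the planned points by $\eps$ changes each range by at most
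$2\eps$, so Theorem~\ref{thm:feedback} also covers bounded actuation
errors. With Gaussian range noise, the best fit in $\mathcal K$ has mean
square error $O(\sigma^2)$ and gross error probability
$O(e^{-c/\sigma^2})$, uniformly on $\mathcal K$. The constants depend on
$n$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For random trajectories satisfying Assumptions~\ref{as:density}
and~\ref{as:rich}, one integer connects the global and the local analysis
of range-based localisation. The Gramian is generically nonsingular for
$\kappa\ge0$, the solution is almost surely unique for $\kappa\ge1$, and
the Gramian gives the optimal small-noise mean square error exactly for
$\kappa\ge3$. In the plane, feedback restores an error linear in the noise
with a single redundant range for the whole team.

Several questions remain. We have determined the power of the logarithm
only when $m=1$ and for one planar vehicle. The ML estimator requires a
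global minimisation, whose cost we have not addressed. It is also open
whether the feedback strategy extends to three dimensions and to bounded
sensing ranges, and how its constants must grow with the size of the team.

\begin{thebibliography}{99}

\bibitem{riz}
F.~Riz, L.~Palopoli, and D.~Fontanelli, ``Analysis of indistinguishable
trajectories of a nonholonomic vehicle subject to range measurements,''
\emph{IEEE Trans. Autom. Control}, pp. 708--719, 2025, arXiv:2209.00567.

\bibitem{thesis}
F.~Riz, ``Ground vehicles and ranging sensors: Structural properties for
estimation and control,'' Ph.D. dissertation, University of Trento, 2024.

\bibitem{zhou}
X.~S. Zhou and S.~I. Roumeliotis, ``Robot-to-robot relative pose
estimation from range measurements,'' \emph{IEEE Trans. Robot.}, vol.~24,
no.~6, pp. 1379--1393, 2008.

\bibitem{jiang}
B.~Jiang, B.~D.~O. Anderson, and H.~Hmam, ``3D mobile localization using
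distance-only measurements,'' arXiv:1711.00793.

\bibitem{tay}
T.-S. Tay, ``Rigidity of multi-graphs. I. Linking rigid bodies in
$n$-space,'' \emph{J. Combin. Theory Ser. B}, vol.~36, pp. 95--112, 1984.

\bibitem{cjw}
R.~Connelly, T.~Jord\'an, and W.~Whiteley, ``Generic global rigidity of
body--bar frameworks,'' \emph{J. Combin. Theory Ser. B}, vol. 103, pp.
689--705, 2013.

\bibitem{hendrickson}
B.~Hendrickson, ``Conditions for unique graph realizations,'' \emph{SIAM
J. Comput.}, vol.~21, no.~1, pp. 65--84, 1992.

\bibitem{ckst}
J.~Cruickshank, C.~Kir\'aly, B.~Schulze, and S.~Tanigawa, ``On unique
realisations of graphs under symmetry constraints,'' arXiv:2611.32559,
2026.

\bibitem{krener}
A.~J. Krener and K.~Ide, ``Measures of unobservability,'' in \emph{Proc.
IEEE Conf. Decision and Control}, 2009, pp. 6401--6406.

\bibitem{salaris}
P.~Salaris, M.~Cognetti, R.~Spica, and P.~Robuffo Giordano, ``Online
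optimal perception-aware trajectory generation,'' \emph{IEEE Trans.
Robot.}, vol.~35, no.~6, pp. 1307--1322, 2019.

\bibitem{leny}
J.~Le~Ny and S.~Chauvi\`ere, ``Localizability-constrained deployment of
mobile robotic networks with noisy range measurements,''
arXiv:1801.04816.

\bibitem{olone}
C.~E. O'Lone, H.~S. Dhillon, and R.~M. Buehrer, ``A statistical
characterization of localization performance in wireless networks,''
arXiv:1710.07716.

\bibitem{moore}
D.~Moore, J.~Leonard, D.~Rus, and S.~Teller, ``Robust distributed network
localization with noisy range measurements,'' in \emph{Proc. ACM SenSys},
2004, pp. 50--61.

\bibitem{javanmard}
A.~Javanmard and A.~Montanari, ``Localization from incomplete noisy
distance measurements,'' arXiv:1103.1417.

\bibitem{arias}
E.~Arias-Castro and S.~Vishwanath, ``Stability of sequential lateration
and of stress minimization in the presence of noise,'' arXiv:2310.10900.

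\bibitem{cornejo}
A.~Cornejo and R.~Nagpal, ``Long-lived distributed relative localization
of robot swarms,'' arXiv:1312.1915.

\bibitem{zheng}
L.~Zheng and D.~N.~C. Tse, ``Diversity and multiplexing: A fundamental
tradeoff in multiple-antenna channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~49, no.~5, pp. 1073--1096, 2003.

\bibitem{rado}
R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.},
vol.~13, pp. 83--89, 1942.

\bibitem{weinberg}
S.~Weinberg, ``High-energy behavior in quantum field theory,''
\emph{Phys. Rev.}, vol. 118, pp. 838--849, 1960.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{ih}
I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation:
Asymptotic Theory}. Springer, 1981.

\bibitem{perfect}
H.~Perfect, ``A generalization of Rado's theorem on independent
transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~66, pp.
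513--515, 1969.

\bibitem{anderson}
T.~W. Anderson, ``The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities,'' \emph{Proc.
Amer. Math. Soc.}, vol.~6, pp. 170--176, 1955.

\end{thebibliography}

\end{document}
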